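# Choose, translate, then decide: how many latent coordinates does near-optimal barrier crossing need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a scalar double well, one plant-specific translation followed by a plant-independent decision crosses the barrier with asymptotically minimal energy. This paper determines how far that result extends to smooth, fully actuated, gradient-like double wells with one saddle in dimension $n\ge2$. In every such dimension, there are plants on which each possible translation loses an arbitrarily large factor at some initial state. We therefore let the controller choose, once and at the initial time, among several translations, and show that the number needed in the worst case is exactly $n+1$. Given $\delta>0$ and a compact set of initial states in one basin that excludes its equilibrium, $n+1$ translations come within a factor $1+\delta$ of the minimum energy at all long horizons. With only $n$, the worst-case loss can be arbitrarily large if $n\ge3$, and can exceed a fixed factor if $n=2$. These lower bounds hold for all controllers whose trajectories depend continuously on the initial state.

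## I. Introduction

Recordings from animals that solve related tasks suggest that prefrontal cortex holds a description shared across the tasks, while other areas tie it to the current situation [2]. Context also selects which sensory variable drives a decision [3]. This suggests a quantitative question. If the decision stage is fixed, how many representations of a plant must be available to it?

De Oliveira [1] gave a setting in which the question can be answered. A translation of state, input and time turns every scalar double well into the same linear system, which a fixed decision stage then steers across the barrier. Between the wells, the excess energy of this layered controller vanishes as the horizon grows. Related primitives for linearized saddles appear in [4], [5]. The conclusion of [1] observes that the construction makes sense in higher dimensions, where its loss depends on the representation of the barrier. It leaves open this dependence, including the case of a hyperbolic saddle.

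Near-optimal feedback may have to be discontinuous, and can be built by switching among finitely many laws during the motion [6], [7]. The idea of counting continuous rules, one of which is chosen at the start, comes from Farber's topological complexity [8] and its version for shortest paths [9]. Those theories allow arbitrary families of paths. A layered controller is far more rigid, since it is generated by one scalar function that must be monotone along the free flow. Moreover, our state space is $\mathbb R^n$, so any obstruction has to come from the energy budget.

We work with the fully actuated double wells of Definition 1, in dimension $n\ge2$. We first prove that $n+1$ translations, all feeding the decision stage of [1], achieve any prescribed relative accuracy on a compact subset of a basin that excludes the equilibrium. The translations depend on the set and the accuracy, but their number does not. We then construct plants on which $n$ continuous controllers of any design fail at some initial state, by an arbitrarily large factor if $n\ge3$ and by a fixed factor if $n=2$. A single controller can fail by an arbitrarily large factor even in the plane. Thus no choice of representation extends the asymptotic optimality of [1] to all these plants, while one initial choice among $n+1$ representations recovers it to any accuracy.

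## II. Theoretical framework

### A. Bistable systems in $n$ dimensions

Throughout, $n\ge2$, smooth means $C^\infty$, and the plant is
$$\dot x=f(x)+u,\qquad x,u\in\mathbb R^n. \tag{1}$$

**Definition 1 (Double well).** The plant (1) is a *double well* if $f$ is smooth and:

1. $f$ has exactly three zeros, namely two asymptotically stable equilibria $x_1,x_2$ and a hyperbolic saddle $x_u$ with one unstable eigenvalue;
2. some smooth proper $P:\mathbb R^n\to[0,\infty)$ satisfies $f\cdot\nabla P<0$ away from these zeros;
3. the basins of $x_1,x_2$ are $\mathcal B_1=\{\zeta<0\}$ and $\mathcal B_2=\{\zeta>0\}$, for a smooth $\zeta$ having $0$ as a regular value.

The *barrier* $\mathcal Z=\{\zeta=0\}$ is then the stable manifold of $x_u$. We write $D=\mathbb R^n\setminus\{x_1,x_2\}$ and $M=\mathcal B_2\setminus\{x_2\}$.

### B. Translations and the layered controller

**Definition 2 (Translation).** A *translation* is a smooth $\varphi:D\to\mathbb R$ with the sign of $\zeta$, with $\nabla\varphi\neq0$ on $\mathcal Z$, and with $f\cdot\nabla\varphi=a\varphi$ for a smooth *transport rate* $a>0$.

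In particular, $\nabla\varphi$ vanishes nowhere on $D$.

**Proposition 1 (A reference translation).** *Every double well has a translation $\bar\varphi$ such that $|\bar\varphi|\to\infty$ at $x_1$ and $x_2$, and $\bar\varphi\to0$ as $|x|\to\infty$. Hence $\bar\varphi:M\to(0,\infty)$ is proper.*

*Proof.* Since $\mathcal Z$ is invariant, $f\cdot\nabla\zeta=a_\zeta\zeta$ with $a_\zeta$ smooth. Differentiating shows that $\nabla\zeta(x_u)$ is a left eigenvector of $Df(x_u)$ with eigenvalue $a_\zeta(x_u)$. It annihilates the stable subspace, so $a_\zeta>0$ near $x_u$.

The function $\bar\varphi=\zeta e^{G}$ has rate $a_\zeta+f\cdot\nabla G$. Take $G=G_1+G_2-\Psi(P)$ as follows. For $j=1,2$, the point $x_j$ is a strict local minimum of $P$. Let $G_j$ be supported in a small sublevel component around $x_j$, and be a nonincreasing function of $P$ there. Choose it steep enough that $G_j\to\infty$ at $x_j$ and $f\cdot\nabla G_j>|a_\zeta|$ on a punctured neighborhood of $x_j$.

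Then choose $\Psi'>0$ large enough that $\Psi'(P)|f\cdot\nabla P|>|a_\zeta|$ outside these neighborhoods of the three zeros, and that $\zeta e^{-\Psi(P)}\to0$ at infinity. Both choices are possible because $P$ is proper. All three terms of $f\cdot\nabla G$ are nonnegative, so the rate is positive on $D$. ∎

Given a translation and a scalar decision $d$, we apply the smallest input with $\nabla\varphi\cdot u=ad$, and use the transport time $s$ of [1]:
$$u=a\,d\,\frac{\nabla\varphi}{|\nabla\varphi|^2},\qquad \mathrm ds=a\,\mathrm dt,\qquad\text{so that}\qquad \frac{\mathrm d\varphi}{\mathrm ds}=\varphi+d. \tag{2}$$
Fix a margin $\varepsilon>0$. For an initial state $x$ and a horizon $S$, the decision stage of [1] issues
$$d(s)=-Be^{-s},\qquad B=\frac{\varepsilon+e^S\varphi(x)}{\sinh S}. \tag{3}$$
Under this decision $\varphi$ decreases strictly from $\varphi(x)$ to $-\varepsilon$ on $[0,S]$ [1, proof of Thm. 4]. The physical energy is
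$$J_S(x;\varphi)=\frac12\int|u|^2\,\mathrm dt=\frac12\int_0^S\frac{a\,d^2}{|\nabla\varphi|^2}\,\mathrm ds,$$
set to $+\infty$ if the trajectory does not exist in $D$ on $[0,S]$.

As $S\to\infty$, $B$ tends to $2\varphi(x)$ from above. The limiting decision is $d=-2\varphi$, and the limiting closed loop on $M$ is
$$\dot x=f-2(f\cdot\nu)\nu,\qquad \nu=\nabla\varphi/|\nabla\varphi|. \tag{4}$$
It reflects the drift in the level sets of $\varphi$. As with Sontag's formula [10], only the shape of those level sets matters.

## III. The barrier-crossing problem

### A. Problem statement

For $x\in\mathcal B_2$, let $V(x)$ be the infimum of $\frac12\int|u|^2\mathrm dt$ over inputs that steer $x$ into $\mathcal B_1$ in finite time. It bounds every finite-horizon optimum from below. Traversing short segments at unit speed shows that $V$ is locally Lipschitz.

We use the geometric action [11] of a path $\gamma$,
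$$\ell(\gamma)=\int F(\gamma,\dot\gamma)\,\mathrm dt,\qquad F(x,v)=|f(x)||v|-f(x)\cdot v\ge0,$$
which is independent of the parametrization. Since $\frac12|u|^2=F(x,\dot x)+\frac12(|\dot x|-|f|)^2$, the energy is at least $\ell$. Equality holds at speed $|f|$, and in particular along (4). So $V(x)\le\ell(\gamma)$ for each piecewise smooth path from $x$ to $\mathcal B_1$ that avoids the zeros of $f$.

If $f\cdot p>0$, the vector $f-2(f\cdot p)p/|p|^2$ has norm $|f|$. Cauchy–Schwarz therefore gives
$$-p\cdot v\le\frac{|p|^2}{2f\cdot p}\,F(x,v)\qquad\text{for all }v. \tag{5}$$

### B. Auxiliary problems with no common singularity

One would like a translation with the level sets of $V$, but $V$ need not be smooth. We instead build $n+1$ auxiliary value functions that are never singular simultaneously.

Fix $\eta>0$, and put $\Omega=\{\bar\varphi\ge\eta\}$, $Y=\{\bar\varphi=\eta\}$ and $L=\log(\bar\varphi/\eta)$. The hypersurface $Y$ is compact. Let $h\ge1$ be a smooth weight on $M$ such that
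$$h\,f\cdot\nabla L\ge\kappa|\nabla L|^2\qquad\text{for some constant }\kappa>0, \tag{6}$$
and write $\ell_h=\int hF$. For $\theta\in\mathbb R^n$ and $x\in\Omega$, define
$$W_\theta(x)=\inf\{\ell_h(\gamma)+\theta\cdot q:\ \gamma\text{ is a path in }\Omega\text{ from }x\text{ to some }q\in Y\}. \tag{7}$$

Although $hF$ vanishes in the direction of $f$, adding an exact form makes it a metric. Let $\chi_0$ be smooth, compactly supported in $M$ and equal to $1$ near $Y$. Set
$$L_\theta=\kappa L+\chi_0\,\theta\cdot x,\qquad F_\theta(x,v)=hF(x,v)+\nabla L_\theta\cdot v.$$
By (5) and (6), $-\kappa\nabla L\cdot v\le hF/2$. Hence $F_0\ge\max\{hF/2,\ \kappa|\nabla L\cdot v|\}$, which is positive for $v\ne0$. For $\theta$ in a small open ball $\Theta$ about $0$, we have $F_\theta\ge F_0/2$.

Thus $F_\theta$ is a Finsler metric of Randers type. It is forward and backward complete because $L$ is proper. Moreover, $W_\theta-L_\theta$ is the $F_\theta$-distance to $Y$, so $W_\theta$ is locally Lipschitz and the following known facts apply.

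**Lemma 1 (Cut locus; [13, Sec. 1.3], [14, Prop. 3.10, Thms. 4.6 and 4.8]).** *Let $Y$ be a smooth compact hypersurface in a smooth, forward and backward complete Finsler manifold. Every point has a shortest path to $Y$, which is a geodesic normal to $Y$. Call the point regular if this path is unique and the point is not focal along it. The regular set is open, has full measure, contains $Y$, and contains the shortest path from each of its points. The distance to $Y$ is smooth on it, one-sidedly at $Y$.*

We say *$\theta$-regular* when the metric is $F_\theta$. The number $n+1$ enters through the next lemma, which is in the spirit of the genericity theorem of [12].

**Lemma 2 (General position).** *For $i=0,\dots,n$, let $(X_i,\vartheta_i):Q_i\to\mathbb R^n\times\Theta$ be a smooth map from a manifold, with $X_i$ a submersion. For almost every $(\theta_0,\dots,\theta_n)$, there is no $x$ such that $(x,\theta_i)$ is a critical value of $(X_i,\vartheta_i)$ for all $i$.*

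*Proof.* The set $\mathcal Q\subset\prod Q_i$ on which $X_0=\dots=X_n$ is a manifold, because the $X_i$ are submersions. Consider a point of $\mathcal Q$ all of whose components are critical. For each $i$ there is a nontrivial relation $\alpha_i\cdot\mathrm dX_i+\beta_i\cdot\mathrm d\vartheta_i=0$, and $\beta_i\ne0$ because $\mathrm dX_i$ is onto.

The $n+1$ vectors $\alpha_i\in\mathbb R^n$ satisfy a nontrivial relation $\sum c_i\alpha_i=0$. The $\mathrm dX_i$ agree on the tangent space of $\mathcal Q$, so $\sum c_i\beta_i\cdot\mathrm d\vartheta_i=0$ there. The point is thus critical for $(\vartheta_0,\dots,\vartheta_n):\mathcal Q\to\Theta^{n+1}$, and Sard's theorem applies. ∎

**Proposition 2 (The auxiliary values).** *After shrinking $\Theta$, the following hold.*

1. *At a $\theta$-regular point, the minimizer of (7) points along the field (4) with $\nu=\nabla W_\theta/|\nabla W_\theta|$.*
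2. *On each compact subset of $\Omega$, $f\cdot\nabla W_\theta$ is almost everywhere bounded below by a positive constant.*
3. *As $\theta\to0$, $\nabla W_\theta$ converges uniformly on $Y$ to a pointwise positive multiple of $\nabla\bar\varphi$.*
4. *For almost every $(\theta_0,\dots,\theta_n)\in\Theta^{n+1}$, every point of $\Omega$ is $\theta_i$-regular for some $i$.*

*Proof.* At regular points, the eikonal equation for $W_\theta-L_\theta$ says that $p=\nabla W_\theta$ lies in the sphere bundle $\Sigma=\{(x,p):|hf-p|=h|f|\}$. This is the zero level of the Hamiltonian $hf\cdot p-\frac12|p|^2$. Up to parametrization, the geodesics of every $F_\theta$ are the projections of its characteristics,
$$\dot x=hf-p,\qquad \dot p=-D(hf)^{\mathsf T}p. \tag{8}$$

A geodesic leaving $\Omega$ at $q$ is normal to $Y$ when $p-\theta$ is parallel to $\nabla\bar\varphi(q)$. For small $\theta$, this line meets the sphere transversally in two points, and exactly one of them gives an outgoing velocity. Call it $p(q,\theta)$. It is smooth, and
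$$p(q,0)=2h\,(f\cdot\nabla\bar\varphi)\,\nabla\bar\varphi/|\nabla\bar\varphi|^2\neq0.$$
This proves 3), and we may assume that $p(q,\theta)\ne0$ on $Y\times\Theta$.

Minimizers from a compact set have bounded length, so they stay in a compact set and have bounded duration in (8). Since the equation for $p$ is linear, $|p|$ is bounded away from zero along them. On $\Sigma$ we have $f\cdot p=|p|^2/(2h)$. This gives 2). It also gives $hf-p=h\bigl(f-2(f\cdot\nu)\nu\bigr)$ with $\nu=p/|p|$, which is 1).

For 4), follow (8) backward from $(q,p(q,\theta))$ for a time $t>0$. Let $X(q,t,\theta)$ be the position reached, and let $A(q,t,\theta)$ be the cost of this arc in (7).

The map $(q,\theta)\mapsto(q,p(q,\theta))$ is a submersion into the part of $\Sigma$ over $Y$, because $p$ and $\theta$ have the same component tangent to $Y$. The flow (8) is transverse to that part of $\Sigma$, and $\Sigma\to M$ is a submersion. Hence $X$ is a submersion. If $x$ is focal for $\theta$, then $(x,\theta)$ is a critical value of $(X,\theta)$.

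Every other irregular point has two nonfocal minimizers, with endpoints $q\ne q'$. Let $Q'$ be the set of all pairs of nonfocal arcs with the same $\theta$, $X$ and $A$, and with different endpoints. Near a nonfocal arc, $(X,\theta)$ are coordinates, and the first variation formula reads
$$\mathrm dA=p\cdot\mathrm dX+q\cdot\mathrm d\theta.$$
So the difference of the two costs has $\theta$-derivative $q-q'\ne0$. It follows that $Q'$ is a manifold of dimension $2n-1$ on which $X$ is a submersion. By dimension, all its points are critical for $(X,\theta)$.

Applying Lemma 2 to each of the $2^{n+1}$ choices between these two maps proves 4). ∎

## IV. Choice, translation and decision

### A. $n+1$ translations suffice

**Theorem 1 (Near-optimality after one choice).** *Let (1) be a double well, let $K\subset\mathcal B_2\setminus\{x_2\}$ be compact, and let $\varepsilon,\delta>0$. There are translations $\varphi_0,\dots,\varphi_n$, compact sets $K_0,\dots,K_n$ covering $K$, and $S_0>0$ such that*
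$$J_S(x;\varphi_i)\le(1+\delta)V(x)\qquad\text{for all }x\in K_i\text{ and }S\ge S_0.$$

*Proof.* Let $c=\min_K\bar\varphi$. A crossing path traverses the compact set $\{c/2\le\bar\varphi\le c\}$, so (5) with $p=\nabla\bar\varphi$ bounds $V$ away from zero on $K$. It therefore suffices to obtain $J_S\le V+6\sigma$ for a given $\sigma\in(0,1)$.

*Step 1: comparison paths.* Each $x\in K$ has a path in $\mathcal B_2\cup\mathcal Z$ to $\mathcal Z$ with $\ell<V(x)+\sigma$. Since $n\ge2$, a small detour makes it avoid $x_2$. After prepending short segments, finitely many such paths serve all of $K$. We may thus assume that all of them lie in $\{P\le P_0,\ 0\le\bar\varphi\le\Lambda\}$, where $P_0$ exceeds the values of $P$ at the zeros of $f$.

*Step 2: the final approach.* The set $N=\{x\in D:P\le P_0+3,\ -\varepsilon\le\bar\varphi\le1\}$ is compact. Let $\bar a$ be the rate of $\bar\varphi$, and let $C$ bound $\bar a/|\nabla\bar\varphi|$ and $\bar a/|\nabla\bar\varphi|^2$ on $N$. Choose $\eta<\min\{1,c\}/2$ so that $C\eta^2\le\sigma$, and so that $\dot P<0$ on $\{P=P_0+3\}$ whenever $|u|\le2C\eta$. We obtain the following fact.

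> (∗) Run (2) with $\bar\varphi$ from a point of $N$ at transport time $s'$. Suppose that $|d(s)|\le2\eta e^{-(s-s')}$ and that the decision keeps $\bar\varphi$ in $[-\varepsilon,\eta]$. Then the state stays in $N$ and the energy is at most $\sigma$.

*Step 3: the auxiliary problems.* Choose $\kappa$ so that (6) holds strictly with $h=1$ on the compact set $\{P\le P_0,\ \eta\le\bar\varphi\le\Lambda\}$. Take a weight $h\ge1$ that equals $1$ there and satisfies (6) everywhere. Make $h$ so large on $\{P_0+1\le P\le P_0+2\}$ that crossing this shell outward has $\ell_h>\max_KV+2$. This is possible by (5) with $p=-\nabla P$.

On $Y$, the field (4) with $\nu$ parallel to $\nabla\bar\varphi$ strictly decreases $\bar\varphi$. By compactness there are $c_1>0$ and $\alpha\in(0,1)$ such that
$$\bigl(f-2(f\cdot\nu)\nu\bigr)\cdot\nabla\bar\varphi\le-c_1\quad\text{whenever }\eta\le\bar\varphi\le\eta+\alpha,\ |\nu|=1,\ \angle(\nu,\nabla\bar\varphi)\le\alpha. \tag{9}$$
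Choose $\theta_0,\dots,\theta_n$ as in Proposition 2.4, and write $W_i=W_{\theta_i}$. Take them so small that $|\theta_i\cdot q|\le\sigma/2$ and $\angle(\nabla W_i,\nabla\bar\varphi)<\alpha$ at all $q\in Y$.

The regular sets are open and cover $K$. So $K=\bigcup K_i$ with each $K_i$ compact and $\theta_i$-regular. The union $\Gamma_i$ of the minimizers from $K_i$ is compact and $\theta_i$-regular.

Compare the minimizer from $x\in K_i$ with the path of Step 1, stopped at $Y$. This shows that the minimizer has
$$\ell\le\ell_h\le V(x)+2\sigma. \tag{10}$$
In particular, it stays in $\{P<P_0+2\}$.

*Step 4: smoothing.* We use the method of [15]. Take a locally finite, compactly supported partition of unity $\{\chi_k\}$ on $\Omega$. Arrange that each support either lies in the $\theta_i$-regular set or misses a fixed neighborhood of $\Gamma_i\cup Y$. Let $W^k$ be $W_i$ in the first case and a mollification of $W_i$ otherwise. The smooth function $\widetilde W_i=\sum\chi_kW^k$ equals $W_i$ near $\Gamma_i\cup Y$, and
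$$f\cdot\nabla\widetilde W_i=\sum\chi_k\,f\cdot\nabla W^k+\sum(W^k-W_i)\,f\cdot\nabla\chi_k.$$
By Proposition 2.2, fine enough mollifications give $f\cdot\nabla\widetilde W_i>0$ and $|\widetilde W_i-W_i|\le1$ throughout $\Omega$. In particular, $\widetilde W_i$ is bounded below.

*Step 5: gluing.* Take $0<w<\min\{\alpha,\eta\}$ so small that, on the collar $\{\eta\le\bar\varphi\le\eta+w\}$, we have $\widetilde W_i=W_i$ and $\angle(\nabla W_i,\nabla\bar\varphi)<\alpha$. Add a constant to $\widetilde W_i$ so that $\widetilde W_i\ge\eta+w$. Let $\chi$ be smooth and nondecreasing, equal to $0$ near $(-\infty,\eta]$ and to $1$ on $[\eta+w,\infty)$. Define on $D$
$$\varphi_i=\bigl(1-\chi(\bar\varphi)\bigr)\bar\varphi+\chi(\bar\varphi)\widetilde W_i.$$
In the collar,
$$\nabla\varphi_i=\bigl(1-\chi+(\widetilde W_i-\bar\varphi)\chi'\bigr)\nabla\bar\varphi+\chi\nabla W_i$$
is a nonzero nonnegative combination of $\nabla\bar\varphi$ and $\nabla W_i$. Hence $f\cdot\nabla\varphi_i>0$ on $M$. Since $\varphi_i=\bar\varphi$ on $\{\bar\varphi\le\eta\}=\{\varphi_i\le\eta\}$, the function $\varphi_i$ is a translation.

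*Step 6: the energy.* Start the limiting loop (4) for $\varphi_i$ at $x\in K_i$. By Proposition 2.1, it follows the minimizer until it meets the collar, and by (10) it spends at most $V(x)+2\sigma$.

By (9), it then crosses the collar in time at most $w/c_1$, with $|u|\le2|f|$. If $w$ was chosen small enough, this costs at most $\sigma$ and keeps $P<P_0+3$. By (∗), it next reaches $\{\varphi_i=\eta/2\}$ at a further cost of at most $\sigma$, still with $P<P_0+3$. This happens at transport time $s_1=\log(2\varphi_i(x)/\eta)$.

Now $s_1$ is bounded and $B\to2\varphi_i(x)$, uniformly on $K_i$. So for all large $S$, the decision (3) spends at most $V(x)+5\sigma$ up to time $s_1$, and the hypotheses of (∗) hold from $s_1$ onward. Thus $J_S(x;\varphi_i)\le V(x)+6\sigma$. ∎

The index $i$ is read from the initial state and never changed. Each translation is smooth on all of $D$, and the decision stage is the same as in one dimension.

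### B. Fewer translations do not suffice

The lower bounds do not depend on the architecture. A *continuous controller* assigns, to each $x$ in some subset of $K$, a trajectory $\gamma_x$ of (1) starting at $x$. We require that $\gamma_{x'}\to\gamma_x$ uniformly on compact time intervals as $x'\to x$. Its cost $J(x)$ is the energy of $\gamma_x$ if $\gamma_x$ reaches or approaches $\mathcal Z$, and is $+\infty$ in all other cases.

This includes every layered controller at every horizon, with the input switched off after $S$. It also includes locally Lipschitz dynamic feedback with a continuous initialization.

We count controllers with a covering lemma of Knaster–Kuratowski–Mazurkiewicz type.

**Lemma 3 (Counting labels).** *Let $K$ be an $n$-cube, let $E_1,\dots,E_n$ be the facets at one vertex, and let $E_0$ be the union of the other facets. Suppose $K=G_1\cup\dots\cup G_k$, where each $G_i$ carries a locally constant label in $\{0,\dots,n\}$ that never equals $j$ on $E_j$. Then $k\ge n+1$.*

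*Proof.* Let $G_{ij}$ be the part of $G_i$ with label $j$. Let $O_{ij}$ be the set of points of $K$ strictly closer to $G_{ij}$ than to $E_j\cup(G_i\setminus G_{ij})$. This set is open in $K$, contains $G_{ij}$ and misses $E_j$. For fixed $i$, the sets $O_{ij}$ are disjoint.

Put $\lambda_j(x)=\operatorname{dist}(x,K\setminus\bigcup_iO_{ij})$. For $j\ge1$, the function $\lambda_j-\lambda_0$ is nonpositive on $E_j$ and nonnegative on the opposite facet. By the Poincaré–Miranda theorem [16], $n$ continuous functions with these signs have a common zero. At that point all $\lambda_j$ are equal, and hence positive, since the $O_{ij}$ cover $K$. The point therefore lies in $n+1$ sets $O_{ij}$ with distinct $j$, and so with distinct $i$. ∎

All our examples share one phase portrait. Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and
$$f_0(y,z)=\bigl(-m(z)y,\ b(z)\bigr).$$
Here $b$ and $m\ge0$ are smooth, with $b=1$ and $m=0$ for $|z|\le40$. The function $b$ equals $-z$ for large $|z|$ and has exactly three zeros, $-60$, $-50$ and $50$. These zeros are simple, and $m>0$ at each.

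For any smooth $h>0$, the drift $f=hf_0$ is a double well, with $\zeta=z+50$ and $P=\frac12|y|^2-\int_0^z b+\text{const}$. These plants differ only by a change of clock.

In the slab $|z|\le40$, moving straight up has zero action. An arc in the slab with displacement $\Delta=(\Delta_y,\Delta_z)$ satisfies
$$\ell\ge\bigl(\min_{\text{arc}}h\bigr)\bigl(|\Delta|-\Delta_z\bigr). \tag{11}$$
In the proofs below, we stop each controller's trajectory at its first visit to $z=-10$.

**Theorem 2 (An unbounded loss).** *For every $n\ge3$ there is a compact $K\subset M$ with the following property. For every $R>1$ there is a smooth $h\ge1$ such that, for the drift $hf_0$, any $n$ continuous controllers satisfy*
$$\min_iJ_i(x)>R\,V(x)\qquad\text{at some }x\in K.$$
*For $n=2$, the same holds for one controller.*

*Proof.* Let $n\ge3$. We enclose $K$ in a room with $n+1$ one-way exits, and make exit $j$ too expensive from the face $E_j$.

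*The plant.* Choose unit vectors $r_1,\dots,r_n\in\mathbb R^{n-1}$ with $r_i\cdot r_j=-1/(n-1)$ for $i\ne j$. The functions $\psi_j=z+r_j\cdot y$ are linear coordinates, with $\sum\psi_j^2=nz^2+\frac n{n-1}|y|^2$. Let
$$K=\{|\psi_j|\le1/n\text{ for all }j\}\subset\{|y|<1,\ |z|\le1/n\},$$
with $E_j=K\cap\{\psi_j=1/n\}$ and $E_0=K\cap\{\min_j\psi_j=-1/n\}$.

The exits lie at $y_j=-30r_j$ for $j\ge1$ and at $y_0=30r_1$. Since $n\ge3$, they are at mutual distance at least $30$. Put $\rho=1/(5n^2)$ and $\mathcal O=\{|y|\le31,\ -3\le z\le21\}$. The *walls* are the union of:

- the *shell* $\mathcal O\setminus\{|y|<30,\ -2<z<20\}$;
- the *valves* $\mathcal O\cap\{0\le\psi_j\le\rho\}$, for $j=1,\dots,n$;
- the *trap* $\{z\ge20,\ |y-y_j|\ge3\text{ for all }j=0,\dots,n\}\cup\{z\ge24\}$.

The *toll region* is $\{|y-y_0|\le4,\ 20\le z\le21\}$. Let $\chi_{\rm w}$ and $\chi_{\rm t}$ be smooth with values in $[0,1]$. They equal $1$ on the walls and on the toll region, respectively, and vanish at distance $\rho/2$ or more from these sets. Set
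$$h=1+T\chi_{\rm t}+H\chi_{\rm w},$$
with $T,H\ge1$ to be chosen.

*Cheap routes.* We claim that, for some $C\ge1$ independent of $T$ and $H$,
$$V\le CT\ \text{ on }K,\qquad V\le C\ \text{ on }E_0. \tag{12}$$
For $I\subset\{1,\dots,n\}$, consider the convex cell
$$\mathcal C_I=\{|y|\le29,\ -1\le z\le19,\ \ \psi_i\ge2\rho\ (i\in I),\ \ \psi_i\le-\rho\ (i\notin I)\}.$$
On each cell, $h=1$. The point $p_j=(\frac{29}{30}y_j,19)$ lies in $\mathcal C_{I_j}$, where $I_j=\{1,\dots,n\}\setminus\{j\}$. For $j=0$ this uses $19-29/(n-1)\ge4.5$.

From $x\in K$, a rise of at most $4n\rho$ reaches some cell $\mathcal C_I$, because each $\psi_i$ excludes an interval of heights of length $3\rho$. If $\psi_j(x)=-1/n$, then $j\notin I$.

Let $j$ be any index with $I\subset I_j$; the index $0$ always qualifies. Move within $\mathcal C_I$ to the point where $\psi_i$ equals $2\rho$ for $i\in I$, equals $-\rho$ for $i\in I_j\setminus I$, and equals $-4\rho$ otherwise. Rise by $3\rho$ into $\mathcal C_{I_j}$, and go straight to $p_j$. Then rise to $z=22$, move horizontally to $y=\frac{32}{30}y_j$, and descend to $z=-51$.

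The rises have zero action. On the rest of this bounded route, $h=1$ if $j\ge1$ and $h\le2T$ if $j=0$. This proves (12).

*Restrictions on cheap trajectories.* Set $T=RC+1$. Call a trajectory from $K$ to $z=-10$ *cheap* if $\ell\le RCT+1$. By (11), we can choose $H$ so large that every arc of a cheap trajectory that lies in the walls and in the slab has
$$|\Delta_y|<\rho/4,\qquad\Delta_z>-\rho/4. \tag{13}$$

Let $t_1$ be the first time at which a cheap trajectory meets $\partial\mathcal O$. Applying (13) to its last passage through the shell rules out the side and the bottom. Thus $z(t_1)=21$.

Next, a cheap trajectory avoids the closed set
$$\{z\ge20.5,\ |y-y_j|\ge4\text{ for all }j\}\cup\{z\ge25\}. \tag{14}$$
Indeed, the arc from its last visit to this set until it next leaves the trap would violate (13).

*Labels.* From the first time at which $z=20.6$ until $t_1$, (13) keeps $z>20.5$. By (14), $y$ stays in a single ball $\{|y-y_j|<4\}$ during this interval. We call $j$ the label of the trajectory.

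The label is locally constant. Suppose another cheap trajectory stays within $0.1$ of the given one on $[0,t_1]$. Its first time at $z=20.8$ belongs to the intervals that define both labels. Since the balls are far apart, the labels agree.

A cheap trajectory from $E_j$, with $j\ge1$, cannot have label $j$. It would have $\psi_j(t_1)\le21-30+4<0$, so it would cross valve $j$ from $\psi_j=\rho$ to $\psi_j=0$. But by (13), $\psi_j$ drops by less than $\rho/2$ along such an arc.

A cheap trajectory with label $0$ must, by (14), descend from $z=21$ to $z=20.5$ inside the toll region. By (11), it has $\ell\ge T$. If it starts in $E_0$, this exceeds $RV$ by (12).

*Conclusion.* Given continuous controllers, let $G_i=\{x\in K:J_i(x)\le RV(x)\}$. By (12), their trajectories from these sets are cheap. The labels satisfy the hypotheses of Lemma 3, so $n$ such sets cannot cover $K$.

For $n=2$, omit exit $0$ and the toll region. We still have $V\le C$ on $E_0$, which is connected and meets both $E_1$ and $E_2$. A controller with $J\le RV$ on $E_0$ would have a constant label there. That label could be neither $1$ nor $2$. ∎

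### C. The plane needs three

For $n=2$, the points $y_0$ and $y_2$ above coincide. A different example supplies the third label, with a bounded loss.

**Theorem 3 (Two controllers in the plane).** *For $n=2$, there are a smooth $h>0$ and a compact $K\subset M$ such that, for the drift $hf_0$, any two continuous controllers satisfy $\min_iJ_i(x)>1.01\,V(x)$ at some $x\in K$.*

*Proof.* Let
$$U_0=2z,\qquad U_1=z+1-y,\qquad U_2=z+1+y.$$
Write $U$ for their minimum and $\bar U$ for their mean. Each $v_j=(0,1)-\nabla U_j$ is a unit vector. So by (11), an arc in the slab with $h=1$ has action at least the drop of each $U_j$, and hence at least the drop of $U$.

Let $K=\{U_j-\bar U\le0.02\text{ for all }j\}$, and let $E_j$ be the side on which equality holds for $j$. This triangle has vertices $(0,0.94)$ and $(\pm0.03,1.03)$. It lies within $0.06$ of $(0,1)$, and
$$1.88\le U\le2.04\ \text{ on }K,\qquad U_j\ge U+0.03\ \text{ on }E_j. \tag{15}$$
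With its three sides, it is homeomorphic to the square of Lemma 3.

Choose $\sigma\le h\le1$, with $h=1$ on $\{U\ge0\}\cup\{z\ge10\}$ and $h=\sigma$ outside the $\sigma$-neighborhood of that set. From $x\in K$ with $U(x)=U_j(x)$, move along $v_j$ until $U_j=-1$, and then descend to $z=-51$. This has action at most $U(x)+O(\sigma)$. It avoids the saddle when $y\ne0$, and $V$ is continuous. So $V\le U+0.005$ on $K$ for small $\sigma$.

Call a trajectory from $x\in K$ *cheap* if $\ell<U(x)+0.03$. By (15), this holds whenever $J(x)\le1.01\,V(x)$, and it implies $\ell<2.07$. A cheap trajectory never reaches $z=12$, since descending from there to $z=10$ costs at least $4$. It therefore stays in the slab, with $h=1$, until the first time $t_1$ at which $U=0$.

In the band $0\le U\le1$, two of the $U_j$ attain the minimum only at the points $(\pm(1-z),z)$ with $0\le z\le\frac12$. By (11), visiting such a point by time $t_1$ gives
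$$\ell\ge(1+\sqrt2)(1-z)-0.12+2z>2.08,$$
so a cheap trajectory does not do so. Also, from the first time at which $U=\frac12$ until $t_1$, it keeps $U<1$. Otherwise $\ell\ge U(x)+\frac12$.

The minimizing index is therefore unique and constant on this time interval, and we take it as the label. It is locally constant, because the first time at which a nearby cheap trajectory has $U=\frac14$ lies in both defining intervals. A trajectory with label $j$ has $\ell\ge U_j(x)$, so (15) excludes that label on $E_j$. Lemma 3 completes the proof. ∎

Applied to layered controllers, these theorems give a bad initial state for each horizon. One state in fact serves for all long horizons.

**Corollary 1 (Translation and optimization do not commute asymptotically).** *Take a plant from Theorem 2 or Theorem 3, with $R=1.01$ in the latter case. Take as many translations as that theorem allows controllers. Then there is an $x\in K$ at which each of them satisfies*
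$$\liminf_{S\to\infty}J_S(x;\varphi)>R\,V(x).$$

*Proof.* Suppose the inequality fails for $x$ and $\varphi$. Along a sequence $S\to\infty$ realizing the lower limit, the stopped trajectories are eventually cheap, so they lie in $-10\le z\le25$. Since $h$ is bounded below, their lengths are bounded. They thus lie in a compact subset of $M$, on which $\varphi$ is bounded away from zero.

Because $B\ge2\varphi(x)$, they satisfy $\varphi\le\varphi(x)e^{-s}$, so their transport durations are bounded. By continuous dependence on $B$, the limiting loop (4) carries $x$ to $z=-10$ with energy at most $RV(x)$.

The preceding proofs use trajectories only up to that level. They therefore apply to the limiting loops, and show that there is a state at which none of them achieves this bound. ∎

## V. Conclusions and future work

For the fully actuated double wells of Definition 1, the worst-case number of translations needed for near-optimal crossing is exactly $n+1$. A single translation, which is enough between the wells of a scalar plant, can lose an arbitrarily large factor in every dimension $n\ge2$. The fixed linear decision stage adds nothing to the count, since arbitrary continuous controllers need the same number.

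The lower bounds concern the worst initial state, and say nothing about the measure of the bad set. The upper bound builds its translations from value functions, so it does not show that they are easy to learn from the free dynamics. We also leave open whether two controllers always achieve a universal constant factor in the plane, and how the count changes for underactuated plants.

## References

[1] A. C. B. de Oliveira, "Translate, then decide: asymptotic optimality of latent-space control in bistable systems," arXiv preprint, November 2026.

[2] V. Samborska, J. L. Butler, M. E. Walton, T. E. J. Behrens, and T. Akam, "Complementary task representations in hippocampus and prefrontal cortex for generalizing the structure of problems," *Nat. Neurosci.* 25, 2022.

[3] V. Mante, D. Sussillo, K. V. Shenoy, and W. T. Newsome, "Context-dependent computation by recurrent dynamics in prefrontal cortex," *Nature* 503, 2013.

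[4] Behera et al., 2026, on minimum-energy transfer near unstable equilibria, as cited and summarized in [1].

[5] Á. Ságodi, J. L. Pughe-Sanford, X. Ding, and D. B. Chklovskii, "Data-enabled local reach-avoid control near saddle equilibria with a neuronal interpretation," arXiv:2612.29830.

[6] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," arXiv:math/0512531.

[7] A. Bressan and F. S. Priuli, "Nearly optimal patchy feedbacks for minimization problems with free terminal time," arXiv:0708.3897.

[8] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.* 29, 2003.

[9] D. Recio-Mitter, "Geodesic complexity of motion planning," *J. Appl. Comput. Topol.* 5, 2021.

[10] R. A. Freeman and J. A. Primbs, "Control Lyapunov functions: new ideas from an old source," *Proc. IEEE Conf. Decision and Control*, 1996.

[11] M. Heymann and E. Vanden-Eijnden, "The geometric minimum action method: a least action principle on the space of curves," *Comm. Pure Appl. Math.* 61, 2008.

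[12] P. Bernard and G. Contreras, "A generic property of families of Lagrangian systems," *Ann. of Math.* 167, 2008.

[13] Y. Y. Li and L. Nirenberg, "The distance function to the boundary, Finsler geometry and the singular set of viscosity solutions of some Hamilton–Jacobi equations," *Comm. Pure Appl. Math.* 58, 2005; arXiv:math/0306122.

[14] A. Bhowmick and S. Prasad, "On the cut locus of submanifolds of a Finsler manifold," arXiv:2307.11045.

[15] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.* 139, 1969.

[16] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly* 104, 1997.
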